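# Quantized Output Feedback Stabilization by Arbitrary Observers: How Many Levels Does a Uniform Quantizer Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few levels a uniform output quantizer needs for stabilization when its center and range may be produced by any causal observer. Consider single-output plants with $n$ unstable eigenvalues whose product has modulus $M$, and quantizers that must not saturate. First we give a Luenberger observer for which $\lceil M\sqrt{en}\rceil$ levels suffice. We next show that for $M>1$ every observer, linear or not, needs at least $1-\sqrt{8\pi/(M^2-1)}$ times the bound of the $\ell^1$-optimal linear observer. Finally, for $n\ge5$ and $M\ge4$, we construct plants for which every observer needs $M\sqrt n/16$ levels. In this range, the worst-case loss against the data-rate limit is therefore $\frac12\log_2n+O(1)$ bits per sample. If $M$ is sufficiently large, depending on $n$, the loss persists when saturation is allowed.

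## 1. Introduction

A simple way to close a loop over a digital link is to subtract a prediction from each output sample and pass the difference through a uniform quantizer. A better prediction permits a smaller range and hence fewer levels. This paper asks how far the number of levels can be lowered by the choice of the observer alone.

Let $M$ be the modulus of the product of the $n$ unstable eigenvalues of the plant. For unrestricted encoders, the infimum of the stabilizing rates is $\log_2M$ bits per sample (Tatikonda and Mitter, 2004; Nair and Evans, 2004). Uniform quantizers with a shrinking range were developed by Brockett and Liberzon (2000) and Liberzon (2003). Sharon and Liberzon (2012) centered them with a pseudo-inverse observer. Wakaiki, Zanma, and Liu (2017) used Luenberger observers and compared the levels required by several designs. Casini, Garulli, and Vicino (2023) used the set of feasible states in an estimation problem with bounded noise. They solved the first-order case and gave a sufficient condition for higher orders. For a single output, the deadbeat, pseudo-inverse, and set-membership conditions can all demand $2^nM$ levels (Section 5.1).

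For higher-order plants these are sufficient conditions for particular observers, and we know of no earlier lower bound beyond $M$ that covers all observers. If quantization errors were arbitrary bounded noise, the answer would be the value $\Gamma$ of an $\ell^1$-optimal prediction problem. However, the errors are determined by the initial state, and the observer can rule out any particular error sequence by moving the thresholds. Section 5.2 shows that this can save a factor of order $\sqrt n$.

We first treat nonsaturating quantizers. Any number of levels above $\Gamma$ suffices with a linear observer, and for a single output $\lceil M\sqrt{en}\rceil$ levels suffice with a Luenberger observer. Our main result is a converse for all causal strategies. For a single output, it shows that $\Gamma$ is the minimum up to a relative error $O(1/M)$, uniformly in $n$.

Second, we show that the factor $\sqrt n$ is unavoidable in the worst case for every fixed $M>2$. For sufficiently large $M$, depending on $n$, it is unavoidable for saturating quantizers as well.

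The lower bounds for arbitrary observers are the main contribution, and they use two borrowed tools. The ratio $\Gamma/M$ is the real version of the quantity by which Gluskin, Meyer, and Pajor (1994) expressed the best constant in the matrix inequality of Schäffer (1970); see also Houache, Szehr, and Zarouf (2026). Our estimates of this ratio adapt the argument of Nikolski (2006) and the power-sum method of Bourgain (in Gluskin et al., 1994) and Queffélec (1993). The balancing lemmas in Section 3.1 adapt the proofs of the Komlós conjecture by Guo, Fang, and Lu (2026) and Karingula and Lovett (2026).

Section 2 treats linear observers, and Section 3 arbitrary ones. Worst-case plants are constructed in Section 4. Section 5 contains examples, and Section 6 concludes.

*Notation and Definitions:* We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $|\cdot|_2$ for the Euclidean norm. An eigenvalue $\lambda$ is unstable if $|\lambda|\ge1$.

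*Plant:* The sampled plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k\in\mathbb R^p .$$

**Assumption 1.** The initial state is an arbitrary point with $|x_0|\le E_{st}$, where $E_{st}>0$ is known.

**Assumption 2.** The plant is stabilizable and detectable and has $n\ge1$ unstable eigenvalues $\lambda_1,\dots,\lambda_n$, counted with multiplicity.

Put $M:=\prod_i|\lambda_i|$. Let $X_u$ and $X_+$ be the real spectral subspaces of $A$ for $|\lambda|\ge1$ and $|\lambda|>1$. Negative powers of $A$ are taken on $X_u$. We write $y_k=CA^kx_0+\bar y_k$, where the forced response $\bar y_k$ depends only on $u_0,\dots,u_{k-1}$. Define
$$\mathcal K:=\{x\in X_u:\ |CA^{-j}x|\le1\ \text{ for all } j\ge1\},\qquad \Gamma:=\max_{x\in\mathcal K}|Cx|. \tag{1}$$
The plant is observable on $X_u$, so $\mathcal K$ is compact. Moreover, $A^{-1}\mathcal K\subset\mathcal K$.

## 2. Output Quantization with Linear Observers

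### 2.1 Controller

Let $q_k$ be the quantized value of $y_k$. All our sufficient conditions use the controller
$$\hat x_{k+1}=A\hat x_k+Bu_k+L(q_k-C\hat x_k),\qquad u_k=-K\hat x_k,\qquad \hat x_0=0, \tag{2}$$
where $R:=A-LC$ and $A-BK$ are Schur stable. With $e_k:=x_k-\hat x_k$, we have
$$e_{k+1}=Re_k+L(y_k-q_k),\qquad x_{k+1}=(A-BK)x_k+BKe_k. \tag{3}$$

### 2.2 Output Encoding

The encoder is that of Wakaiki et al. (2017). Given a center $c_k\in\mathbb R^p$ and a bound $E_k>0$, the thresholds
$$c_{k,i}-E_k+2lE_k/N\qquad(1\le l\le N-1)$$
for each component $i$ cut the cube $\{y:|y-c_k|\le E_k\}$ into $N^p$ boxes. The number of the box containing $y_k$ is sent, and $q_k$ is the center of that box. Ties are broken by any fixed rule, and a point outside the cube is assigned to the nearest box.

A *strategy* specifies $(c_k,E_k)$ as an arbitrary function of the numbers sent before time $k$, and $u_k$ as an arbitrary function of those sent up to time $k$. It is *stabilizing* if $\sup_{|x_0|\le E_{st}}|x_k|\to0$. It is *nonsaturating* if $|y_k-c_k|\le E_k$ for all $k$ and all $|x_0|\le E_{st}$.

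Let $N^*$ be the least $N$ that admits a nonsaturating stabilizing strategy. Let $N^*_{\rm sat}\le N^*$ be the least $N$ that admits any stabilizing strategy.

### 2.3 Computation of Bound Sequence $\{E_k\}$

**Lemma 3.** Suppose that the controller is (2) and that, for all $|x_0|\le E_{st}$, the centers satisfy
$$y_k-c_k=d_k+\sum_{j=1}^kH_j(y_{k-j}-q_{k-j}),\qquad |d_k|\le D\rho^k,\quad\|H_j\|\le D\rho^j$$
with constants $D>0$ and $0<\rho<1$. If $\|[H_1\ H_2\ \cdots]\|<N$, then some sequence $E_k=E_0\gamma^k$ gives a nonsaturating stabilizing strategy, and the convergence is exponential.

*Proof.* By continuity, there is $\gamma\in(\rho,1)$ with $\tau:=\|[\gamma^{-1}H_1\ \ \gamma^{-2}H_2\ \cdots]\|<N$. Set $E_0:=D/(1-\tau/N)$. If no saturation occurs before time $k$, then $|y_j-q_j|\le E_j/N$ for $j<k$, so
$$|y_k-c_k|\le D\gamma^k+\tau E_k/N=E_k .$$
Hence saturation never occurs, and the stable system (3) has an exponentially decaying input. ∎

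*Use of Luenberger Observers:* We reflect the unstable eigenvalues in the unit circle and shrink them slightly.

**Theorem 4.** Let Assumptions 1 and 2 hold with $p=1$. Choose $L\in X_u$ so that the eigenvalues of $R$ on $X_u$ are $n/((n+1)\bar\lambda_i)$. Then
$$\Gamma\le\sum_{j\ge0}|CR^jL|<\sqrt{n(eM^2-1)}. \tag{4}$$
For every $N\ge\sqrt{n(eM^2-1)}$, the center $c_k=C\hat x_k$ yields exponential convergence without saturation.

*Proof.* The gain exists by observability on $X_u$. It leaves the stable eigenvalues of $A$ unchanged, so $R$ is Schur stable. Put $r^2:=n/(n+1)$ and $H_j:=CR^{j-1}L$. Then
$$1-\sum_{j\ge1}H_j\zeta^j=\frac{\det(I-\zeta A)}{\det(I-\zeta R)}=\prod_{i=1}^n\frac{1-\lambda_i\zeta}{1-r^2\zeta/\bar\lambda_i}. \tag{5}$$
This function is analytic for $|\zeta|\le1/r$ and has constant modulus $Mr^{-n}$ on $|\zeta|=1/r$. Parseval's identity gives $1+\sum_jH_j^2r^{-2j}=M^2r^{-2n}<eM^2$. Since $\sum_{j\ge1}r^{2j}=n$, the Cauchy–Schwarz inequality gives the second inequality in (4).

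For $x\in\mathcal K$, iterating $x=(R+LC)A^{-1}x$ gives
$$Cx=CR^JA^{-J}x+\sum_{j=1}^JH_jCA^{-j}x .$$
The first term tends to zero as $J\to\infty$, which proves the first inequality. Finally, by (3), Lemma 3 applies with $d_k=CR^kx_0$. ∎

*Use of Finite-Memory Observers:* If the observer may have higher order than the plant, the usual $\ell^1$ duality (cf. Dahleh and Pearson, 1987) lets us reach $\Gamma$.

**Theorem 5.** Let Assumptions 1 and 2 hold. If $N>\Gamma$, then a linear finite-memory observer yields exponential convergence without saturation. Thus $N^*\le\lfloor\Gamma\rfloor+1$.

*Proof.* Define $\Gamma_J$ as in (1), using only $1\le j\le J$. For $J\ge n$ the constraint sets are compact and decrease to $\mathcal K$, so $\Gamma_J<N$ for some $J$. The Hahn–Banach theorem, applied to each row of $C$, gives matrices $H_1,\dots,H_J$ with
$$Cx=\sum_{j=1}^JH_jCA^{-j}x\quad(x\in X_u),\qquad\|[H_1\ \cdots\ H_J]\|\le\Gamma_J .$$
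Put $H_j:=0$ for $j>J$ and
$$c_k:=\bar y_k+\sum_{j=1}^kH_j(q_{k-j}-\bar y_{k-j}).$$
The identity in Lemma 3 holds with $d_k=CA^kx_0-\sum_{j=1}^kH_jCA^{k-j}x_0$. For $k\ge J$, this depends only on the stable component of $x_0$, so it decays exponentially. ∎

## 3. Output Quantization with Arbitrary Observers

To defeat a given strategy, we look for a trajectory that stays away from all the thresholds that the strategy produces in response to it. A whole translate of a multiple of $\mathcal K$ then generates the same box numbers.

### 3.1 Balancing against Moving Thresholds

Fix $\delta>0$. For each $t\le T$ and each $(\alpha_1,\dots,\alpha_{t-1})$, let $S_t(\alpha_1,\dots,\alpha_{t-1})\subset\mathbb R$ be a set that meets every closed interval of length $2\delta$. Call $\alpha\in\mathbb R^T$ *admissible* if $\alpha_t\in S_t(\alpha_1,\dots,\alpha_{t-1})$ for all $t$. Let $P_t$ be the projection that deletes the $t$-th coordinate.

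The next proof combines the rearrangement of Guo et al. (2026) with the idea of Karingula and Lovett (2026) of preserving the mean of the extra coordinates.

**Lemma 6.** Let $\Omega\subset\mathbb R^T\times\mathbb R^d$, $d\ge1$, be a convex body with centroid $(\bar\alpha,\bar z)$. If $\operatorname{vol}\Omega\ge4\delta\operatorname{vol}P_t\Omega$ for $t=1,\dots,T$, then $(\alpha,\bar z)\in\Omega$ for some admissible $\alpha$.

*Proof.* We use induction on $T$, for all $d$ at once. The case $T=0$ is clear.

For a compact convex set $Q$, obtain $Q^\downarrow$ by sliding each chord parallel to the $\alpha_T$-axis until its lower end has $\alpha_T=0$. Chord length is concave, so $Q^\downarrow$ is compact and convex, and it has the same volume as $Q$.

For $t<T$, the map $P_t$ preserves the lengths of segments parallel to this axis. Hence $P_t(\Omega^\downarrow)\subset(P_t\Omega)^\downarrow$. It follows that $\Omega^\downarrow$, regarded as a body in $\mathbb R^{T-1}\times\mathbb R^{1+d}$, satisfies the hypothesis.

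Let $\ell$ be the chord length, as a function on $P_T\Omega$. The last $1+d$ coordinates of the centroid of $\Omega^\downarrow$ are $(\bar s,\bar z)$, where by Cauchy–Schwarz
$$\bar s=\frac{\int\ell^2}{2\int\ell}\ge\frac{\operatorname{vol}\Omega}{2\operatorname{vol}P_T\Omega}\ge2\delta .$$
By induction, $(\alpha_1,\dots,\alpha_{T-1},\bar s,\bar z)\in\Omega^\downarrow$ for some admissible $(\alpha_1,\dots,\alpha_{T-1})$. The corresponding chord of $\Omega$ has length at least $2\delta$, so it contains an admissible value of $\alpha_T$. ∎

**Lemma 7.** Let $w_1,\dots,w_T\in\mathbb R^d$ and $\theta>\sqrt{8\pi}\max_t|w_t|_2$. Then $|\sum_t\alpha_tw_t|\le\theta\delta$ for some admissible $\alpha$.

*Proof.* Put $D:=T+d$. Let $\varphi(v):=\prod_{i=1}^D\cos^2(\pi v_i/2)$ on $[-1,1]^D$, and $\varphi:=0$ elsewhere. This probability density, used by Smirnov and Vershynin (2026), satisfies
$$\int|\partial_u\varphi|\le\sqrt{2\pi}\,|u|_2\qquad(u\in\mathbb R^D)$$
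by Lemma 2.4 of Guo et al. (2026). Define
$$F(\alpha,z):=\varphi\Big(\frac\alpha b,\ \frac{z-\sum_t\alpha_tw_t}{\theta\delta}\Big).$$
For large $b$ and every $t$,
$$\int|\partial_{\alpha_t}F|\le\sqrt{2\pi}\Big(\frac1{b^2}+\frac{|w_t|_2^2}{\theta^2\delta^2}\Big)^{1/2}\int F\le\frac1{2\delta}\int F .$$
On its support, $F^{1/(2D)}$ is a geometric mean of nonnegative concave functions and is therefore concave. Hence
$$\Omega:=\big\{(\alpha,z,\zeta):\ (\alpha,z)\in\operatorname{supp}F,\ \ \zeta\in[0,F(\alpha,z)^{1/(2D)}]^{2D}\big\}$$
is a convex body. Its volume is $\int F$, and
$$\operatorname{vol}P_t\Omega=\int\max_{\alpha_t}F\le\frac12\int|\partial_{\alpha_t}F|\le\frac{\operatorname{vol}\Omega}{4\delta}.$$
Since $F$ is even, the $z$-part of the centroid is zero. Lemma 6 gives an admissible $\alpha$ with $(\alpha,0)\in\operatorname{supp}F$, which proves the claim. ∎

### 3.2 Necessary Data-Rate Condition

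**Theorem 8.** Let Assumptions 1 and 2 hold. Suppose that $G=[g_1\ \cdots\ g_p]$ has columns in $X_+$ and satisfies $CG=I$. Define
$$\theta(G):=\min\Big\{\sum_{j\ge1}\|CA^{-j}G\|,\ \ \max_i\Big(8\pi\sum_{j\ge1}|CA^{-j}g_i|_2^2\Big)^{1/2}\Big\}. \tag{6}$$
Then $N^*\ge(1-\theta(G))\,\Gamma$.

*Proof.* Consider a nonsaturating strategy with $N<(1-\theta(G))\Gamma$. Put $\beta:=N/\Gamma$ and fix $\theta$ with $\theta(G)<\theta<1-\beta$. We show in two steps that the strategy is not stabilizing.

1\) We construct a trajectory that avoids the thresholds. Fix $\delta>0$ and a horizon $k_*$. For $\alpha_0,\dots,\alpha_{k_*-1}\in\mathbb R^p$, set
$$x^\circ:=\sum_{j<k_*}A^{-j}G\alpha_j,\qquad\eta_k:=\alpha_k+\sum_{j<k}CA^{k-j}G\alpha_j .$$
Since $CG=I$,
$$CA^kx^\circ-\eta_k=\sum_{k<j<k_*}CA^{-(j-k)}G\alpha_j. \tag{7}$$

Run the strategy on the fictitious outputs $\bar y_k+\eta_k$. In this run, $\bar y_k$, $c_k$, and $E_k$ depend only on $\alpha_0,\dots,\alpha_{k-1}$. Order the scalars $\alpha_{k,i}$ lexicographically, and impose the following condition.

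(i) If $E_k\ge N\delta$, each component of $\bar y_k+\eta_k$ is at distance at least $\delta$ from its thresholds.

When $E_k\ge N\delta$, the thresholds are at least $2\delta$ apart. The forbidden values of $\alpha_{k,i}$ then form disjoint open intervals of length $2\delta$, which cannot cover a closed interval of that length. Thus (i) is an admissibility condition in the sense of Section 3.1.

We claim that some admissible choice also satisfies

(ii) $|CA^kx^\circ-\eta_k|\le\theta\delta$ for $k<k_*$, and $|x^\circ|\le b\delta$,

where $b$ is independent of $\delta$ and $k_*$.

If the first term attains the minimum in (6), choose each $\alpha_{k,i}$ in $[-\delta,\delta]$. Then (7) gives (ii) with $b=\sum_{j\ge0}\|A^{-j}G\|<\infty$.

Otherwise, stack the vectors (7) together with $\tau x^\circ$, where $\tau>0$. In the stacked vector, the coefficient of $\alpha_{j,i}$ has squared Euclidean norm at most
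$$\sum_{l\ge1}|CA^{-l}g_i|_2^2+\tau^2\sup_{l\ge0}|A^{-l}g_i|_2^2 .$$
This is less than $\theta^2/(8\pi)$ for a small $\tau$ independent of $\delta$ and $k_*$. Lemma 7 gives (ii) with $b=\theta/\tau$.

2\) We show that the range cannot shrink. Let $\xi$ attain the maximum in (1). Choose $\delta$, independently of $k_*$, so that $\delta(b+\max_{x\in\mathcal K}|x|)\le E_{st}$. We prove by induction that $E_k\ge N\delta$ for all $k\le k_*$ in the run above.

Suppose that $E_j\ge N\delta$ for all $j<k$. The initial states
$$x^\pm:=x^\circ\pm\beta\delta A^{-k}\xi$$
satisfy $|x^\pm|\le E_{st}$, and (ii) gives
$$|CA^jx^\pm-\eta_j|\le(\theta+\beta)\delta<\delta\qquad(j<k).$$
By (i), applied successively at $j=0,\dots,k-1$, both produce the box numbers of the fictitious run. They therefore share $\bar y_k$, $c_k$, and $E_k$ with it. Their outputs at time $k$ differ by $2\beta\delta\Gamma=2N\delta$ in norm. Neither saturates, so $E_k\ge N\delta$.

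In particular, for every $k_*$, two permitted initial states have outputs at time $k_*$ that differ by $2N\delta$. Hence the strategy is not stabilizing. ∎

**Corollary 9.** Let Assumptions 1 and 2 hold with $p=1$.

(a) If $M>1$, then
$$\Big(1-\sqrt{\tfrac{8\pi}{M^2-1}}\Big)\Gamma\le N^*\le\lfloor\Gamma\rfloor+1 .$$

(b) If $A$ has a real eigenvalue $\Lambda>2$, then $N^*\ge\frac{\Lambda-2}{\Lambda-1}\,\Gamma$.

(c) In all cases, $N^*\ge\Gamma-9\sqrt n$.

*Proof.* (a) Restrict $A$ and $C$ to $X_+$. The matrix $W:=\sum_{j\ge1}(CA^{-j})^\top CA^{-j}$ is positive definite, and $A^\top WA=W+C^\top C$. Taking determinants gives $CW^{-1}C^\top=M^2-1$. Hence $G:=W^{-1}C^\top/(M^2-1)$ satisfies $CG=1$ and $\sum_j|CA^{-j}G|^2=1/(M^2-1)$. Apply Theorems 8 and 5.

(b) Let $G$ be the eigenvector for $\Lambda$ with $CG=1$. The first term in (6) equals $1/(\Lambda-1)$.

(c) By (4), $\Gamma\le M\sqrt{en}$. This suffices if $M^2\le8\pi+1$. Otherwise (a) gives $\Gamma-N^*\le\sqrt{e(8\pi+1)n}<9\sqrt n$. ∎

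For odd $N$, call a strategy *centered* if $c_k=\bar y_k$ whenever all earlier numbers were that of the middle box. The center $C\hat x_k$ has this property for every gain, as does the center in Theorem 5.

**Proposition 10.** Let Assumptions 1 and 2 hold, and let $N$ be odd. A centered nonsaturating stabilizing strategy exists if and only if $N>\Gamma$.

*Proof.* Sufficiency is Theorem 5. Suppose that $N\le\Gamma$. For a centered strategy, $\alpha=0$ satisfies (i) and (ii) with $\theta=b=0$. Step 2 therefore works for every $\beta<1$ and gives $E_k\ge\beta\delta\Gamma$. Letting $\beta\uparrow1$ at each step yields $E_k\ge\delta\Gamma\ge N\delta$, and the conclusion follows as before. ∎

*Remark.* The lower bounds in Theorem 8 and Corollary 9 also cover the architecture in Section 3 of Wakaiki et al. (2017), where the center and the input are themselves quantized. Both remain functions of the box numbers.

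## 4. Worst-Case Plants

### 4.1 Construction of Plants

Let $a$ be a nonconstant real monic polynomial with all roots in $|z|\ge1$. We identify $a$ with a minimal realization of $1/a(z)$ and write $\Gamma(a)$, $M(a)$, and so on. With $\sigma$ the forward shift on two-sided sequences,
$$\Gamma(a)=\max\{|v_0|:\ a(\sigma)v=0,\ \ |v_k|\le1\text{ for }k<0\}.$$
In particular, adding roots to $a$ cannot decrease $\Gamma$.

**Lemma 11.** (a) For $\Lambda>1$,
$$(\Lambda-1)\Gamma(a)\le\Gamma\big((z-\Lambda)a\big)\le\Lambda+(\Lambda+1)\Gamma(a).$$

(b) For every prime $m$ and $\kappa\in\{2,3\}$, there is a real monic polynomial $a_{m,\kappa}$ of degree $2m$, with all roots in $|z|>1$, such that
$$\ln M(a_{m,\kappa})=\frac{m\ln m}{m^\kappa-1},\qquad\Gamma(a_{m,\kappa})\ge\frac{\sqrt m}{\kappa-1}.$$

*Proof.* (a) A sequence $h$ solves $(\sigma-\Lambda)a(\sigma)h=0$ exactly when $v_k:=h_k-h_{k+1}/\Lambda$ solves $a(\sigma)v=0$.

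Take $v$ extremal for $a$, and let $h_0=0$. Then $|h_k|\le\Lambda/(\Lambda-1)$ for $k\le0$ and $|h_1|=\Lambda\Gamma(a)$, which gives the lower bound.

Conversely, if $|h_k|\le1$ for $k\le0$, then $|v_k|\le1+1/\Lambda$ for $k<0$. Hence $|h_1|=\Lambda|h_0-v_0|\le\Lambda+(\Lambda+1)\Gamma(a)$.

(b) We use the following estimate of Katz (1989). If $\mathbb F_{m^\kappa}=\mathbb F_m(\xi)$ and $\chi$ is a nontrivial multiplicative character of this field, then
$$\Big|\sum_{t\in\mathbb F_m}\chi(t-\xi)\Big|\le(\kappa-1)\sqrt m .$$
Take $\chi$ of order $Q:=m^\kappa-1$. Put $\omega_t:=\chi(t-\xi)$, $r:=m^{-1/(2Q)}$, and
$$a_{m,\kappa}(z):=\prod_t(z-\omega_t/r)(z-\bar\omega_t/r),\qquad v_k:=r^{-k}\operatorname{Re}\sum_t\omega_t^k .$$
Then $M=r^{-2m}$, $a_{m,\kappa}(\sigma)v=0$, and $v_0=m$. For $1\le j<Q$, the estimate applied to $\chi^{-j}$ gives $|v_{-j}|\le(\kappa-1)\sqrt m$. For $j\ge Q$, we have $|v_{-j}|\le mr^Q=\sqrt m$. ∎

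### 4.2 Nonsaturating Quantizers

Let $\mathcal N(n,M)$ be the largest value of $N^*$ among single-output plants that satisfy Assumptions 1 and 2 with the given $n$ and $M$.

**Theorem 12.** For $n\ge5$ and $M\ge4$,
$$\tfrac1{16}M\sqrt n\le\mathcal N(n,M)\le\big\lceil M\sqrt{en}\,\big\rceil .$$
For every fixed $M>2$,
$$\frac{M-2}{\sqrt2}\le\liminf_{n\to\infty}\frac{\mathcal N(n,M)}{\sqrt n}\le\limsup_{n\to\infty}\frac{\mathcal N(n,M)}{\sqrt n}\le\sqrt{eM^2-1}.$$

*Proof.* The upper bounds follow from Theorem 4.

Let $m$ be the largest prime with $2m<n$. Put $M_m:=M(a_{m,2})$ and $\Lambda:=M/M_m$. If $\Lambda>2$, the plant
$$(z-\Lambda)(z-1)^{n-2m-1}a_{m,2}(z)$$
has the prescribed $n$ and $M$. Corollary 9(b) and Lemma 11 give
$$N^*\ge(M/M_m-2)\sqrt m .$$
With $s=\ln m$, we have $\ln M_m=s/(2\sinh s)$. Thus $M_m$ decreases from $2^{2/3}<1.6$ to $1$.

If $M\ge4$, then $M/M_m-2\ge M/8$, and Bertrand's postulate gives $m>n/4$. This proves the first lower bound. The second follows because $m/n\to1/2$ by the prime number theorem. ∎

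### 4.3 Saturating Quantizers

A strategy might use a small range and recover from occasional saturation. When one eigenvalue is large, this gains nothing to leading order.

**Theorem 13.** If all roots of $a$ lie in $|z|>1$, then
$$\lim_{\Lambda\to\infty}\frac{N^*_{\rm sat}\big((z-\Lambda)a\big)}{\Lambda}=1+\Gamma(a).$$
Consequently, for each $n\ge5$ and all sufficiently large $M$, some single-output plant with these $n$ and $M$ has $N^*_{\rm sat}\ge M\sqrt n/4$.

*Proof.* Theorem 5 and Lemma 11(a) bound the upper limit. For the lower limit, fix $0<\nu<1+\Gamma(a)$. We show in two steps that no strategy with $N\le\nu\Lambda$ is stabilizing when $\Lambda$ is large.

1\) We track a set of states that the controller cannot exclude. Let $(C_0,A_0)$ be the observable pair of $a$. In suitable coordinates $(h,\xi)$, the free motion of the plant is
$$y_k=h_{k+1}=\Lambda(h_k-C_0\xi_k),\qquad\xi_{k+1}=A_0\xi_k .$$
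For a given string of box numbers, the inputs only translate the consistent states.

For $\gamma>1$, define
$$\mathcal K_\gamma:=\{\xi:\ |C_0A_0^{-j}\xi|\le\gamma^{-j}\text{ for all }j\ge1\},\qquad\Gamma_\gamma:=\max_{\xi\in\mathcal K_\gamma}C_0\xi .$$
Then $A_0\{\xi\in\mathcal K_\gamma:|C_0\xi|\le1\}=\gamma\mathcal K_\gamma$. Since $A_0^{-j}$ decays exponentially, rescaling a maximizer in (1) shows that $\Gamma_\gamma\to\Gamma(a)$ as $\gamma\downarrow1$. Fix $\gamma>1$ and $\varepsilon\in(0,\frac12)$, independent of $\Lambda$, with
$$(1-2\varepsilon)(1+\Gamma_\gamma)\ge\nu\gamma(1+\varepsilon). \tag{8}$$

Say that a string has *type* $(\phi,d)$ if the current states consistent with it include a translate of
$$\mathcal B(\phi,d):=d\big((-\phi,\phi)\times\mathcal K_\gamma\big).$$
Decreasing $\phi$ or $d$ preserves this property. We measure outputs relative to the output at the center of the translate.

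$(*)$ Suppose that $\phi>1$ and that $\{y:|y|<\Lambda d(\phi-1)\}$ contains a threshold-free open interval $I$ of length $2f$. Then the string has an extension of type $(f/(\gamma d),\gamma d)$.

Indeed, the states with output $y\in I$, $\xi\in d\mathcal K_\gamma$, and $|C_0\xi|\le d$ have $|h|=|y/\Lambda+C_0\xi|<d\phi$. They all produce the same number, and their successors fill $I\times\gamma d\mathcal K_\gamma$.

2\) We show that for large $\Lambda$, every string of type $(1+\varepsilon,d)$ has an extension of type $(1+\varepsilon,\gamma d)$. The outputs of $\mathcal B(1+\varepsilon,d)$ fill $(-w,w)$, where $w=\Lambda d(1+\varepsilon+\Gamma_\gamma)$. Consider the two end intervals $\pm((1-2\varepsilon)w,w)$.

Suppose that both contain a threshold. By (8), the threshold spacing is at least
$$2(1-2\varepsilon)w/N\ge2f,\qquad f:=\gamma(1+\varepsilon)d .$$
Then $(-2f,2f)$ contains a threshold-free open interval of length $2f$. If $\Lambda\varepsilon\ge2\gamma(1+\varepsilon)$, then $(*)$ gives the required extension.

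Suppose instead that one end interval is threshold-free. It is the output range of a translate of $\mathcal B(1+\varepsilon,\varepsilon d)$, obtained by shrinking the given set toward a point of its closure with extreme output. Applying $(*)$ to this smaller copy gives type $(\Lambda\varepsilon/\gamma,\gamma\varepsilon d)$.

From any type $(\phi,d')$ with $\phi>1$, the $N-1$ thresholds leave an interval for $(*)$ with $f=\Lambda d'(\phi-1)/N$. Hence we can always pass to type
$$\big((\phi-1)/(\nu\gamma),\ \gamma d'\big).$$
Repeat this $l$ times, where $\gamma^l\varepsilon\ge1$. Since $l$ is independent of $\Lambda$, the first entry remains at least $1+\varepsilon$ for large $\Lambda$. The second entry ends at $\gamma^{l+1}\varepsilon d\ge\gamma d$, as required.

The empty string has type $(1+\varepsilon,d)$ for small $d$. Iterating step 2 produces consistent sets of unbounded diameter, so the strategy is not stabilizing.

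For the last assertion, take $m$ as in Theorem 12. Add roots slightly larger than $1$ to $a_{m,2}$ to obtain $a$ of degree $n-1$ with $M(a)<2$. Then $N^*_{\rm sat}/M\to(1+\Gamma(a))/M(a)>\sqrt n/4$. ∎

## 5. Examples

### 5.1 Comparison of Data-Rate Conditions

For the plant $a(z)=z^n+a_1z^{n-1}+\dots+a_n$, the deadbeat gain gives $CR^{j-1}L=-a_j$, by the first equality in (5). The deadbeat condition of Wakaiki et al. (2017) is therefore $N>\sum_j|a_j|$. By the Cayley–Hamilton theorem, the pseudo-inverse condition quoted there and the condition in Theorem 3 of Casini et al. (2023) reduce to the same inequality.

*Table 1. Smallest $N$ satisfying each condition.*

| $a(z)$ | Data-rate limit $N>M$ | $N>\sum_j\lvert a_j\rvert$ | Theorem 4 |
|---|---|---|---|
| $(z-1)^{10}$ | 2 | 1024 | 5 |
| $(z-2)^{10}$ | 1025 | 59049 | 5339 |
| $(z-1)(z-100)$ | 101 | 202 | 234 |

For the last plant, the free responses are $v_k=\alpha+\beta\,100^k$. The constraints in (1) reduce to $|\alpha|\le1$ and $|v_{-1}|\le1$, and $v_0=100v_{-1}-99\alpha$. Hence $\Gamma=199$, and Corollary 9 gives
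$$197\le N^*\le200 .$$
Already at order two, every nonsaturating strategy can lose almost one bit per sample.

### 5.2 Two-Level Quantizers

For small $M$, the number $\Gamma$ can greatly overestimate $N^*$. The next proof uses the central cut of the ellipsoid method (see Grötschel, Lovász, and Schrijver, 1988) with an ellipsoid of fixed shape.

**Proposition 14.** Let Assumptions 1 and 2 hold with $p=1$. If $A$ has no stable eigenvalue and $\ln M\le1/(2n)$, then a Luenberger observer with $c_k=C\hat x_k$ and $N=2$ yields exponential convergence without saturation.

*Proof.* Put $r:=e^{-1/(2n^2)}$, $\mu:=Mr^{-n}$, $s:=\sqrt{\mu^2-1}$, and
$$W:=\sum_{j\ge1}r^{2j}(CA^{-j})^\top CA^{-j}.$$
Then $A^\top WA=r^2(W+C^\top C)$, and taking determinants gives $CW^{-1}C^\top=s^2$. Write $|x|_W^2:=x^\top Wx$. The vector $g:=W^{-1}C^\top/s$ satisfies $|g|_W=1$ and $Cx=s\,g^\top Wx$.

Set $\beta:=(1-\mu^{-2})/2$ and $L:=2\beta Ag/s$. Suppose that $|e_k|_W\le\varrho_k$, and take $E_k:=s\varrho_k$. There is no saturation, and $e_{k+1}=A(e_k\mp\beta\varrho_kg)$ according to the sign of $Ce_k$. With $t:=|g^\top We_k|/\varrho_k\in[0,1]$,
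$$|e_{k+1}|_W^2\le r^2\varrho_k^2\big(1-t^2+\mu^2(t-\beta)^2\big).$$
The last factor is convex in $t$ and equals $\cosh^2(\ln\mu)$ at both endpoints. We may thus take $\varrho_{k+1}=r\cosh(\ln\mu)\varrho_k$, with $\varrho_0$ determined by $E_{st}$. The ratio is less than one because $0<\ln\mu\le1/n$ and $\cosh(1/n)<1/r$. The second equation in (3) completes the proof. ∎

For primes $m\ge11$, the plant $a_{m,3}$ satisfies these hypotheses and has $\Gamma\ge\sqrt{n/8}$. A Luenberger observer therefore stabilizes it with two levels. By Proposition 10, no nonsaturating strategy with $c_k=C\hat x_k$ does so with an odd number $N\le\sqrt{n/8}$ of levels. This example also shows that the order $\sqrt n$ in Corollary 9(c) is sharp.

## 6. Conclusion

For single-output plants and nonsaturating uniform quantizers, the least number of levels over all observers equals $\Gamma$ up to a relative error $O(1/M)$, uniformly in the order. For $n\ge5$ and $M\ge4$, its worst-case value is of order $M\sqrt n$, and a Luenberger observer achieves this order. Saturation does not remove the factor $\sqrt n$ when $M$ is sufficiently large. The sharp worst-case constant, saturating quantizers at moderate $M$, and multi-output plants with $CX_+\ne\mathbb R^p$ are not settled here.
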